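# A Trichotomy for the Construction of Relational Features from Bottom Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational feature is a conjunction of atoms that obeys a template of types and modes and uses every variable both as an input and as an output. Železný's bottom set theorem rests on the claim that a smallest feature inside a given set of atoms can always be found in polynomial time. Assuming P ≠ NP, we determine exactly the fixed templates for which this is true, among templates that declare each predicate once. There are three classes, distinguishable in polynomial time. In the first, all features within the set and a size bound can be listed with polynomial delay and space. In the second, a smallest feature can be found in polynomial time, but listing is not output-polynomial. In the third, existence is NP-complete. For the languages of all features and of connected features we then dispense with bottom sets. For every such template with $k$ types, these features can be listed up to variable renaming with delay $4^k$ times a polynomial, using possibly exponential space. Loop-free features can be listed with polynomial delay after preprocessing that depends only on the template.

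## 1 Introduction

We study the construction of expressions like

```
mol(M),bond(M,A,B),near(A,B)
```

from declarations such as `mol(-m)`, `bond(+m,-a,-a)`, `near(+a,+a)`. A declaration gives each argument place a *type* and a *sign*, with $+$ for input and $-$ for output. The expression above is a *feature*: it respects the types, and each variable occurs with both signs. The formal setting is that of Železný [16].

**Definition 1.** An *expression* is a finite set of atoms of positive arity whose arguments are variables. An *isomorphism* between expressions is a bijective renaming of variables that maps one onto the other. Isomorphic expressions are called *equivalent*. A *template* $\tau$ is an expression $t_\tau$ with a sign on each argument place. The variables of $t_\tau$ are the *types*. An expression is *typed* if some substitution maps it into $t_\tau$.

As suggested in [16], we assume throughout that each predicate occurs only once in $t_\tau$. Every variable of a typed expression then has a unique type, and every occurrence has a unique sign. We write $k$ for the number of types, $r\ge2$ for a bound on the arities, and $\|\tau\|$ for the length of $\tau$. Size bounds $n$ are given in unary.

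**Definition 2.** A *port* is a variable with a sign, and a *label* is a type with a sign. A bar reverses the sign. The label of place $i$ of predicate $p$ is $\lambda(p,i)$. At each place, an atom *carries* the port formed by the variable and the sign there. An atom *closes* $\alpha$ if it carries $\bar\alpha$. A port is *open* in $e$ if an atom of $e$ carries it and no atom of $e$ closes it. A *feature* is a non-empty typed expression with no open port. It is *minimal* if no proper subset is a feature.

The main theorem of [16] assumes a *bottom set*, a polynomial-time computable expression whose subfeatures are the acceptable features up to renaming. It concludes that an acceptable feature with at most $n$ atoms can be found in polynomial time. The proof reduces this to the first of the following problems.

**Definition 3.** Fix $\tau$. An instance consists of a typed expression $\bot$ and a number $n$. Its *solutions* are the features $f\subseteq\bot$ with $|f|\le n$. The *existence problem* asks whether there is a solution. The *listing problem* asks for all solutions, as subsets of $\bot$.

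The proof in [16] then uses a polynomial algorithm for a Horn model with the fewest false variables (Lemma 3 there). Horn propagation, however, finds the model with the *most* false variables, which encodes the largest feature. The gap is essential: if its polynomial bound is uniform over templates, the theorem implies P = NP (Corollary 1 below). If instead the template and the language are both fixed, its conclusion is trivial, because a smallest acceptable feature is then a constant. So the question is for which templates the problems of Definition 3 are tractable. The answer depends on a small graph.

**Definition 4.** A predicate or atom is *wide* if its arity is at least 3, and *narrow* otherwise. For a set $P$ of predicates, the digraph $D(P)$ has the labels as vertices. Each $p\in P$ contributes an arc $\overline{\lambda(p,i)}\to\lambda(p,j)$ for all places $i\ne j$. For a typed expression $e$, let $D(e)$ be the digraph of its predicates. We call $e$ *tangled* if an arc contributed by a wide predicate lies on a directed cycle of $D(e)$, possibly a loop. A template is of

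- *class I* if none of its features is tangled,
- *class II* if some feature is tangled but no minimal feature is,
- *class III* if some minimal feature is tangled.

Our main result, Theorem 1, is the following classification, together with a polynomial algorithm that computes the class of a template.

| Class | Existence | Listing |
|---|---|---|
| I | polynomial | polynomial delay and space |
| II | polynomial | not output-polynomial unless P = NP |
| III | NP-complete | not output-polynomial unless P = NP |

Two questions are raised in [16]: when a bottom set exists, and when tractable existence gives tractable enumeration. The table answers the second for the problems of Definition 3. Theorem 2 makes the first unnecessary for four basic languages, by listing their features up to equivalence without a bottom set, for templates of all three classes.

The Horn reduction was developed further in [17]. Kuželka and Železný [10] construct tree-like features block by block. As we recall, Kuželka's thesis [9] also proves NP-hardness of a version of feature existence in which the template is part of the input, and we claim no priority for hardness in that setting. Our lower bounds hold for each single template outside the tractable classes, and our algorithms for Definition 3 place no restriction on the shape of features. Known dichotomies for optimizing or listing Boolean models by weight [2, 8] classify fixed constraint languages. They do not give the table, since the Horn clauses of [16] have unbounded length already in class I.

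## 2 The Trichotomy Theorem

The template is fixed in this section, except where we compute its class. We first show that closing ports one at a time in an untangled expression uses few wide atoms.

An *exploration* from $S_0$ is a sequence of atoms $x_1,\dots,x_m$ in which each $x_j$ closes a port open in $S_{j-1}$, where $S_j=S_0\cup\{x_1,\dots,x_j\}$. Put $b=r^{2k}$.

**Lemma 1.** *If $S_0$ has at most $d$ open ports and $S_m$ is typed and untangled, then at most $db$ of the $x_j$ are wide, and $S_m$ has at most $d+rdb$ open ports.*

*Proof.* For each $j$, fix a port $\alpha_j$ open in $S_{j-1}$ and a place $i_j$ at which $x_j$ carries $\bar\alpha_j$. The $\alpha_j$ are distinct, since a closed port stays closed.

If $S_0$ carries $\alpha_j$, make $x_j$ a root. There are at most $d$ roots. Otherwise some $x_h$ with $h<j$ carries $\alpha_j$, and we make $x_j$ a child of $x_h$. The place in question is not $i_h$, because $\bar\alpha_h$ is never open. In the resulting forest an atom of arity $a$ therefore has at most $a-1$ children.

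Along a branch, the labels of the $\alpha_j$ form a walk in $D(S_m)$. An arc of a wide predicate lies on no cycle, so it leaves a strong component permanently. There are $2k$ labels, so a branch has at most $2k$ wide atoms, counting its last atom. Narrow atoms have at most one child. Each tree thus has at most $1+r+\dots+r^{2k-1}\le b$ wide atoms.

Finally, adding a narrow $x_j$ does not increase the number of open ports, and adding a wide one increases it by less than $r$. □

The narrow atoms can be found by shortest paths. Guessing boundedly many junctions and joining them optimally is an idea familiar from Steiner problems with few terminals [4].

**Lemma 2.** *Fix $d$. Given a typed $\bot$ and $S\subseteq\bot$ with at most $d$ open ports, one can find in polynomial time a smallest set $Y\subseteq\bot$ of narrow atoms such that $S\cup Y$ has no open port, or decide that none exists.*

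*Proof.* A *chain* from $\alpha_0$ to $\alpha_m$ consists of ports $\alpha_0,\dots,\alpha_m$ and binary atoms $y_1,\dots,y_m$, where $y_i$ carries $\bar\alpha_{i-1}$ at one place and $\alpha_i$ at the other. Breadth-first search finds a shortest non-empty chain in $\bot$ between two given ports.

The algorithm tries every union of at most $4d$ such shortest chains and at most $d$ unary atoms, and removes the atoms of $S$ from it. It returns a smallest candidate that leaves no port open when added to $S$.

To prove optimality, let $Y$ be any feasible set. We add atoms of $Y$ to $S$ in rounds. A round starts at an open port $\alpha_0$. While $\alpha_i$ is open, add an atom of $Y$ that closes it. If this atom is unary, the round ends. If it is binary, let $\alpha_{i+1}$ be the port at its other place. A round closes $\alpha_0$ and leaves no new open port. After at most $d$ rounds we have a set $Y'\subseteq Y$ such that $S\cup Y'$ has no open port. It consists of at most $d$ disjoint chains, possibly empty, and at most $d$ unary atoms.

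Let $W$ consist of the variables of the open ports of $S$ and of the last ports of these chains. Then $|W|\le2d$. Cut the chains at all ports whose variable is in $W$. Each non-empty piece starts at a port on $W$ that was open until the first atom of the piece was added. These starting ports are distinct, so there are at most $4d$ pieces. Replace each piece by the algorithm's shortest chain with the same ends. This gives a candidate $Y''$ with $|Y''|\le|Y|$.

Let $\Pi$ be the set of ports on $W$ carried by $S\cup Y'$. It is closed under sign reversal. Each member is carried by $S$, by a unary atom, or at an end of a piece, so it is also carried by $S\cup Y''$. Any other port carried by $S\cup Y''$ is either a port of $S$ that is not open in $S$, or one of an opposite pair inside a new chain. Hence $S\cup Y''$ has no open port. □

**Lemma 3.** *Fix $d$. There is a polynomial algorithm that takes a typed $\bot$ and a non-empty $S\subseteq\bot$ with at most $d$ open ports, and either fails or returns a feature $f$ with $S\subseteq f\subseteq\bot$. If $f^*$ is an untangled feature with $S\subseteq f^*\subseteq\bot$, it succeeds and $|f|\le|f^*|$.*

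*Proof.* For every $H\subseteq\bot$ with $|H|\le db$, apply Lemma 2 to $S\cup H$, which has at most $d+rdb$ open ports. Return the smallest feature obtained.

To compare it with $f^*$, explore from $S$ inside $f^*$ until no port is open. By Lemma 1, the wide atoms added form one of the sets $H$. The narrow atoms added are feasible in Lemma 2 for this $H$. □

For the lower bounds we turn an arbitrary tangled feature into a reduction from vertex cover. The reduction uses a path whose steps pay for shared resources, as in hardness proofs for minimum-label paths [6]. Write $\mathrm{vc}(G)$ for the size of a smallest vertex cover of $G$.

**Lemma 4.** *Let $g$ be a feature and $x\in g$ a wide atom whose predicate contributes an arc to a cycle of length $L$ in $D(g)$. From a graph $G$ with $m\ge1$ edges and no isolated vertices, one can construct in polynomial time a typed expression $\bot_G$ with $O(m)$ atoms and a subset $B$ with $|B|=|g|$, such that:*

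1. *Some feature in $\bot_G$ is not contained in $B$ and has at most $|g|+mL+\mathrm{vc}(G)$ atoms.*
2. *Every feature in $\bot_G$ not contained in $B$ is tangled and has at least $mL+\mathrm{vc}(G)$ atoms.*
3. *Every feature contained in $B$ is contained in $g\setminus\{x\}$.*

*Proof.* Write the cycle as $\ell_0,\dots,\ell_L=\ell_0$. Its $h$-th arc comes from a predicate $p_h$ and places $i_h\ne j_h$ with
$$\lambda(p_h,i_h)=\bar\ell_{h-1},\qquad \lambda(p_h,j_h)=\ell_h .$$
Rotate the cycle so that $p_L$ is the predicate of $x$, and choose a third place $s$ of $p_L$. Since $g$ is a feature, it has a predicate $q$ with a place $s'$ whose label is $\overline{\lambda(p_L,s)}$. For each type $a$ occurring in $g$, fix a variable $z_a$ of $g$ of that type.

Let $u_m$ be the variable at place $j_L$ of $x$. Take fresh variables $u_0,\dots,u_{m-1}$, and a fresh variable $c_w$ for each vertex $w$. Obtain $B$ from $g$ by writing $u_0$ at place $j_L$ of $x$. The expression $\bot_G$ consists of $B$ and the following atoms, in which every unspecified place holds the appropriate $z_a$.

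- For each vertex $w$ there is a $q$-atom $Q_w$ with $c_w$ at place $s'$.
- For the $i$-th edge and each of its endpoints $w$ there is a *track* $T_{i,w}$ of $L$ atoms. Put $y_0=u_{i-1}$ and $y_L=u_i$, and take fresh $y_1,\dots,y_{L-1}$ private to the track. Its $h$-th atom has predicate $p_h$, with $y_{h-1}$ at place $i_h$ and $y_h$ at place $j_h$. Its last atom has $c_w$ at place $s$.

These atoms are distinct from each other and from those of $B$, as the fresh variables and their signs show.

(1) Take a smallest vertex cover, and choose in it an endpoint $w_i$ of the $i$-th edge for every $i$. Form the union of $B$, the tracks $T_{i,w_i}$ and the atoms $Q_{w_i}$. Every fresh variable in this union occurs with both signs. The only port of $g$ that $B$ may lack is carried by the last track, so every variable of $g$ also occurs with both signs. The union is a feature of the required size.

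(2) Let $f\subseteq\bot_G$ be a feature with $f\not\subseteq B$. The port of $Q_w$ on $c_w$ can be closed only by a track atom, so $f$ contains a track atom. The private variables force $f$ to contain the whole of any track it meets.

For $0<i<m$, the variable $u_i$ occurs with one sign at the ends of the tracks of edge $i$, with the other sign at the starts of the tracks of edge $i+1$, and nowhere else. Hence $f$ contains a track of every edge. In particular it is tangled. If $T_{i,w}\subseteq f$, then $Q_w\in f$, since no other atom closes the track's port on $c_w$. So $\{w:Q_w\in f\}$ is a vertex cover, which gives the bound.

(3) The variable $u_0$ occurs only once in $B$, so no feature in $B$ uses the modified atom. □

It remains to recognize class III, whose definition ranges over infinitely many features. Call a feature $g$ *anchored* at $x\in g$ if $g\setminus\{x\}$ contains no feature. A minimal feature is anchored at each of its atoms.

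A *rule* is a pair $(p,i)$ of a predicate and one of its places. Its *premise* is $\overline{\lambda(p,i)}$, and its *conclusions* are the labels $\lambda(p,j)$ with $j\ne i$. Fix a predicate $\rho$. For a set $R$ of rules, let $K(R)$ consist of the labels of $\rho$ and all conclusions of rules in $R$. Define inductively:

- A rule of $R$ is *reachable* if its premise is a label of $\rho$ or a conclusion of a reachable rule of $R$.
- A label $\ell\in K(R)$ *terminates* if $\bar\ell\in K(R)$, or if $\ell$ is the premise of a rule of $R$ all of whose conclusions terminate.

The set $R$ is *admissible for $\rho$* if all its rules are reachable and all labels in $K(R)$ terminate.

**Lemma 5.**

1. *If $g$ is anchored at a $\rho$-atom $x$, some set admissible for $\rho$ contains a rule for every predicate of $g\setminus\{x\}$.*
2. *If $R$ is admissible for $\rho$, some feature anchored at a $\rho$-atom uses every predicate of $R$.*
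3. *In time polynomial in $\|\tau\|$, one can find an admissible set $R_\rho$ containing all others, or decide that no admissible set exists.*

*Proof.* (1) Every non-empty subset of $g\setminus\{x\}$ has an open port. We can therefore order $g$ as $x_0=x,x_1,\dots,x_m$ so that each $x_j$ with $j\ge1$ carries, at some place $i_j$, a port open in $\{x_j,\dots,x_m\}$. Call this place the *entry* of $x_j$. All other places, including those of $x_0$, are *exits*. Let $R$ consist of the rules given by the entries. Then $K(R)$ is the set of labels of exits.

A port at an entry is closed only by earlier atoms. Consequently two opposite ports cannot both be at entries. The port at the entry of $x_j$ is thus closed at an exit of an earlier atom, and induction on $j$ shows that all rules are reachable.

For termination, use downward induction on $j$. Let a port with label $\ell$ be at an exit of $x_j$. If its opposite is at an exit, then $\bar\ell\in K(R)$. Otherwise its opposite is at the entry of some $x_h$ with $h>j$. The rule of $x_h$ has premise $\ell$, and its conclusions terminate by induction.

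(2) Start with a $\rho$-atom $x$ on distinct variables, all of whose places are exits. To *attach* a rule $(p,i)$ at an exit labelled by its premise, add a $p$-atom that has the variable of this exit at place $i$. Its other places are new exits and hold distinct fresh variables. Call a variable *loose* if it occurs only once.

By reachability, we can first attach every rule of $R$ once. The labels of exits are then exactly $K(R)$. Next, while some loose variable has a label $\ell$ with $\bar\ell\notin K(R)$, attach there the rule witnessing that $\ell$ terminates. The conclusions of this rule come earlier in the inductive definition, so the process ends.

Now consider each type that still has loose variables. If they have both signs, identify them all. Otherwise they have a common label $\ell$, and some exit has label $\bar\ell$. The variable of that exit is not loose. Substitute it for all the loose variables of this type.

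The result is a feature. Moreover, each variable that was not loose still has only one occurrence with the sign of the exit that created it. A subfeature containing an attached atom must therefore contain the atom to which it was attached, and hence must contain $x$.

(3) Start with all rules, and repeatedly delete a rule that is unreachable or has a non-terminating conclusion. Both notions are monotone in $R$, so no rule of an admissible set is ever deleted. The final set is admissible exactly when the labels of $\rho$ terminate in it. By monotonicity, they do if any admissible set exists. □

We can now prove the main result.

**Theorem 1.** *Let $\tau$ be a fixed template that declares each predicate once.*

1. *In classes I and II, a smallest feature in a given typed $\bot$ can be found, or shown not to exist, in polynomial time. In class III the existence problem is NP-complete.*
2. *In class I the listing problem can be solved with polynomial delay and polynomial space. In classes II and III it cannot be solved in time polynomial in the input and output together, unless P = NP.*

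*The degrees of these polynomials may depend on $\tau$. The class of a given template can be computed in time polynomial in $\|\tau\|$.*

*Proof.* (Finding a feature) Apply Lemma 3 with $d=r$ to each singleton $S\subseteq\bot$, and keep the smallest result. A smallest feature in $\bot$ is minimal. In classes I and II it is therefore untangled, so the result is optimal.

(Listing) We use backtracking with an extension test [13]. A node is a pair $(S,F)$ of disjoint subsets of $\bot$, and the root is $(\emptyset,\emptyset)$. A node is *viable* if some solution contains $S$ and avoids $F$.

At a viable node with $S\cup F=\bot$, output $S$. At any other viable node, choose an atom $x\notin S\cup F$. If $S$ has an open port, require $x$ to close it, which viability makes possible. Visit those of $(S\cup\{x\},F)$ and $(S,F\cup\{x\})$ that are viable. The depth is $|\bot|$, every visited node leads to an output, and each solution is output once.

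It remains to test viability. At a viable node, $S$ lies in a feature and so is untangled in class I. Suppose it has an open port. Since the last node on the branch at which no port was open, it has grown by one arbitrary atom followed by an exploration. Lemma 1 bounds its number of open ports by $r+r^2b$. Every node we test thus has at most $2r+r^2b$ open ports. As all features are untangled, Lemma 3 applied in $\bot\setminus F$ decides viability. For $S=\emptyset$ we try all singletons.

(Hardness) Let $g$ be a tangled feature, chosen minimal in class III. Given a vertex cover instance $(G_0,\kappa)$ with at least one edge and no isolated vertices, let $G$ consist of $c=|g|+1$ disjoint copies of $G_0$. Apply Lemma 4 and put
$$n=|g|+mL+c\kappa .$$
If $\mathrm{vc}(G_0)\le\kappa$, there is a solution not contained in $B$. Otherwise every feature not contained in $B$ has at least $mL+c(\kappa+1)>n$ atoms.

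In class III, $B$ contains no feature, by Lemma 4(3). The existence problem, which is clearly in NP, is therefore NP-complete.

In both classes II and III, a negative instance has at most $2^{|g|}$ solutions, a constant. Run a supposed output-polynomial algorithm for the polynomial time allowed for that many solutions. The instance is positive exactly when the algorithm fails to halt or outputs a solution not contained in $B$. This would give P = NP.

(Computing the class) Replacing each variable by its type maps a feature to a feature in $t_\tau$ with the same predicates. Repeatedly deleting from $t_\tau$ an atom that carries an open port leaves the union of all features in $t_\tau$, which is empty or a feature. The template is of class I exactly when this union is untangled.

We claim that it is of class III exactly when there is a wide $\rho$ such that $R_\rho$ exists and an arc of $\rho$ lies on a cycle of $D(P)$, where $P$ consists of $\rho$ and the predicates of $R_\rho$. Necessity follows from Lemma 5(1), applied to a tangled minimal feature. For sufficiency, take $g$ and its anchor $x$ from Lemma 5(2), and apply Lemma 4 to a single edge. Then $\bot_G$ contains a feature, and hence a minimal one. It is not contained in $B$, so it is tangled. By Lemma 5(3) the condition can be tested in polynomial time. □

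*Example 1.* Every template of arity at most two is of class I. So is

```
mol(-m), bond(+m,-a,-a), carbon(+a)
```

whose arcs are $-m\to-a$, $+a\to+m$ and $+a\to-a$. Adding `near(+a,+a)` creates the arc $-a\to+a$. The feature at the start of this paper is then minimal and tangled, so the enlarged template is of class III. This happens even though it is *hierarchical* in the sense of [16]: its types can be ordered so that inputs precede outputs in every declaration.

*Example 2.* The template `p(+a,-a,+c), q(+c,-c)` is of class II. The feature `p(A,A,C),q(C,C)` is tangled. In any feature that uses `p`, tracing inputs of type `c` back to outputs leads to a cycle of `q`-atoms, which is a smaller feature. Minimal features therefore use only `q`.

**Corollary 1.** *Theorem 1 of [16], with a polynomial bound uniform over its family of templates, implies P = NP. Under the Exponential Time Hypothesis, no algorithm decides in time $2^{o(k)}(n+\|\tau\|)^{O(1)}$ whether a given template has a feature with at most $n$ atoms.*

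*Proof.* Fix a tangled minimal feature $g$. Turn each $\bot_G$ into a template $\tau_G$ by giving every atom its own predicate and keeping the variables and signs. Every $\tau_G$-feature maps onto a feature in $t_{\tau_G}$ that is no larger. The least size of a $\tau_G$-feature is thus the least size of a feature in $\bot_G$. This is at least $m$, while $|t_{\tau_G}|\le Cm$ for a constant $C$.

Let the acceptable expressions be the subsets of $t_\tau$. Put $\bot(\tau,n)=t_\tau$ if $|t_\tau|\le Cn$, and $\bot(\tau,n)=\emptyset$ otherwise. This set has $O(n)$ atoms. Up to renaming, a feature $f$ is acceptable exactly when $f\subseteq\bot(\tau,|f|)$. The hypotheses of [16] therefore hold for the family of all $\tau_G$, and its conclusion solves vertex cover by the reduction above.

For the second claim, $\tau_G$ has $O(m)$ types, and the hypothesis excludes time $2^{o(m)}$ for vertex cover on graphs with $m$ edges [7]. □

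## 3 Feature Enumeration without a Bottom Set

The hardness in Theorem 1 comes from the freedom to choose $\bot$. We now show that the basic languages can be listed directly, with one feature from each equivalence class.

A feature is *connected* if its incidence graph is connected. This graph joins atoms to variables, with one edge for each occurrence. A *schedule* is a linear order of the variables in which, in every atom, all inputs precede all outputs. A feature is *loop-free* if it has a schedule. Both notions agree with those of [16]. We consider four languages: all features, connected features, loop-free features, and connected loop-free features. Let $\mathcal C$ be the set of features in the chosen language with at most $n$ atoms. From now on, *polynomial* means polynomial in $n+\|\tau\|$, of degree independent of $\tau$.

Already for the hierarchical template `vertex(-a), edge(+a,+a)`, connected features encode all weakly connected digraphs with at least one arc. Their number is not polynomial, contrary to the expectation at the end of [16], and testing equivalence is as hard as graph isomorphism. The latter obstacle leads Cropper, Cerna and Järvisalo [3] to incomplete symmetry breaking for rule bodies.

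We avoid isomorphism tests by storing earlier outputs together with their automorphism groups. This idea comes from Schmalz [14] and from Ramon and Nijssen [12]; see also McKay [11]. The closest result is that of [12], which gives polynomial delay for graph classes that are monotone under a dense augmentation schema. Features are not closed under deleting atoms, and minimal features can be arbitrarily large. We therefore simplify a feature by moving occurrences between variables.

### 3.1 Simplifying a Feature

**Definition 5.** In the first two languages, a variable $v$ of $f\in\mathcal C$ is *spare* if another variable $u$ has its type; we then put $w=u$. In the loop-free languages, $v$ is *spare* if some schedule has $u<v<w$ for variables $u,w$ of its type. A *seed* is a member of $\mathcal C$ with no spare variable. Seeds have *rank* 0. Any other $f\in\mathcal C$ has rank
$$(rn+1)\,|Var(f)|+\text{the least number of occurrences of a spare variable}.$$
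A *parent* of $f$ is a member of $\mathcal C$ of smaller rank, obtained by replacing at most four occurrences of one variable by other variables of $f$. Atoms that become equal are merged.

Ranks are invariant under isomorphism and polynomially bounded. They are computable in polynomial time, since the existence of a schedule with $u<v<w$ is an acyclicity test. So all parents of a feature can be found in polynomial time.

**Lemma 6.** *Every $f\in\mathcal C$ that is not a seed has a parent.*

*Proof.* Choose a spare $v$ with the fewest occurrences, together with $u$, $w$ and, where required, the schedule. To *move* an occurrence of $v$, replace it by $u$ if it is an input and by $w$ if it is an output. Moving preserves the types and the schedule, and does not increase the number of atoms.

Suppose $v$ has at least five occurrences. Protect one input and one output occurrence. If connectedness is required, also protect the first edge of a simple path from $v$ to $u$, and of one from $v$ to $w$. Move an unprotected occurrence. The result is a feature. In the connected case both paths survive, so the changed atom is still connected to $v$. The variable $v$ remains spare and has fewer occurrences, so the rank drops.

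Suppose $v$ has at most four occurrences. Move them all. The result $f'$ is a feature with fewer variables. It is a parent unless connectedness is required and lost. In that case every component of $f'$ contains $u$ or $w$. So $u\ne w$, the language is loop-free, and there are exactly two components, $A\ni w$ and $B\ni u$. The former output occurrences of $v$ lie in $A$, and its former input occurrences lie in $B$.

Instead, replace every occurrence of $v$ in $f$ by $u$. This gives a connected feature with fewer variables. To schedule it, put the variables of $A$ before those of $B$, keeping the old order within each. The only difference from $f'$ is that some outputs in $A$ are now $u\in B$, so this order is a schedule. □

Reserve a variable $*$. For $R\in\mathcal C$ not using $*$, a *child* of $R$ is any $c\in\mathcal C$ that has $R$ as a parent and satisfies $Var(c)\subseteq Var(R)\cup\{*\}$. It arises from $R$ by deleting at most four atoms and adding at most four. Each added atom differs from an atom of $R$ in at most four places. Hence all children can be found in polynomial time.

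**Lemma 7.** *In the first two languages, the seeds can be listed up to equivalence with delay $4^k$ times a polynomial.*

*Proof.* A seed has at most one variable of each type. Naming variables by their types identifies the classes of seeds with the members of $\mathcal C$ contained in $t_\tau$. By backtracking, it suffices to decide whether one of these contains a given set $S$ and avoids a disjoint set $F$.

Form a digraph whose $4^k$ vertices are the sets of labels. Each atom of $t_\tau\setminus F$ gives an arc from $X$ to the union of $X$ with the atom's labels. The arc costs 0 if the atom is in $S$, and 1 otherwise. For connected features, keep the arc only if $X$ is empty or shares a type with the atom. A *target* is a non-empty set that is closed under sign reversal and contains all labels of $S$.

A seed $f\supseteq S$ avoiding $F$ gives, in a suitable order, a walk from $\emptyset$ to a target of cost $|f\setminus S|$. Conversely, the atoms of any walk from $\emptyset$ to a target, together with $S$, form a feature of the language whose size is at most $|S|$ plus the cost. One shortest path computation therefore decides the question. □

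### 3.2 Listing up to Equivalence

We use one standard fact [5, 15]. Given generators of a permutation group on $N$ points, one can compute in polynomial time a generating set with at most $N^2$ elements.

**Theorem 2.** *Let $n$ and a template $\tau$ that declares each predicate once be given. The features with at most $n$ atoms can be listed, exactly one from each equivalence class,*

1. *with delay $4^k(n+\|\tau\|)^{O(1)}$, for all features and for connected features;*
2. *with delay $(n+\|\tau\|)^{O(1)}$ after preprocessing time bounded by a function of $\tau$, for loop-free and for connected loop-free features.*

*The exponents are absolute constants. The space used may be exponential.*

*Proof.* We store each output $R$ with generators of its automorphism group $\mathrm{Aut}(R)$. Stored features do not use $*$, and their automorphisms are extended to fix it. For every child $c$ of $R$ we create a *slot* $(R,c)$, whose rank is that of $c$. A slot is either empty or holds an isomorphism from $c$ to a stored feature. Balanced search trees give access to all records, and to an empty slot of least rank, in polynomial time.

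(Seeds) We first output and store the seeds, creating their slots as we go. In the first two languages we use Lemma 7. These seeds have trivial automorphism groups, and any seed is matched with its stored copy by naming variables by their types.

In the loop-free languages a seed has at most two variables of each type. During preprocessing we fix two names for each type and tabulate all seeds on these names by exhaustive search, with their representatives, isomorphisms and groups. In all four languages a seed can then be matched with its stored copy in polynomial time.

We maintain three invariants, which hold once the seeds are stored.

- (a) The stored features are pairwise inequivalent, and their groups are correct.
- (b) A slot $(R,c)$ is filled exactly when $c$ is equivalent to a stored feature.
- (c) No empty slot has smaller rank than a stored feature.

While there is an empty slot, choose one of least rank $s$, and let $f$ be a copy of its child that does not use $*$. By (b), $f$ is new. We show how to store it in polynomial time.

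(Locating smaller features) Every member of $\mathcal C$ of rank below $s$ is equivalent to a stored feature. Otherwise take a counterexample of least rank. It is not a seed, so by Lemma 6 it has a parent, which is equivalent to a stored feature. This gives an empty slot of rank below $s$, a contradiction.

For any $e\in\mathcal C$ of rank below $s$, we can also compute an isomorphism to its stored copy. Seeds were handled above. Otherwise choose one parent $e'$, and recursively find an isomorphism $\varphi:e'\to R$ with $R$ stored. Extend $\varphi$ by sending the variable of $e$ missing from $e'$, if any, to $*$. The slot $(R,\varphi(e))$ is filled by (b), and we compose its entry with $\varphi$. There is one recursive call and the rank decreases, so the time is polynomial.

(Filling slots) Locate every parent $f'$ of $f$. This gives a stored feature $R_{f'}$ and an extended map $\varphi_{f'}$ defined on $Var(f)$. We claim:

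> (†) If $(R,c)$ is a slot and $\psi:f\to c$ is an isomorphism, then $\psi=\gamma\varphi_{f'}$ for some parent $f'$ with $R_{f'}=R$ and some $\gamma\in\mathrm{Aut}(R)$.

Indeed, $f'=\psi^{-1}(R)$ is a parent of $f$, and $R_{f'}=R$ by (a). The map $\psi\varphi_{f'}^{-1}$ takes $R$ onto itself, and fixes $*$ if that variable is present.

The slots whose child is equivalent to $f$ are therefore exactly those in the orbits of the slots $(R_{f'},\varphi_{f'}(f))$ under the groups $\mathrm{Aut}(R_{f'})$. Each orbit lies among the polynomially many slots of one stored feature. We traverse the orbits using the generators. For each slot reached, we fix one isomorphism $\sigma_{R,c}:f\to c$ found by the traversal, and fill the slot with its inverse.

(The new group) Let $\Gamma\le\mathrm{Aut}(f)$ be generated by the following polynomially many maps:

- $\sigma_{R,c}^{-1}\varphi_{f'}$ for each parent $f'$, where $(R,c)=(R_{f'},\varphi_{f'}(f))$;
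- $\sigma_{R,\gamma(c)}^{-1}\,\gamma\,\sigma_{R,c}$ for each slot $(R,c)$ just filled and each stored generator $\gamma$ of $\mathrm{Aut}(R)$.

Call an isomorphism $\psi:f\to c$ *good* at the slot $(R,c)$ if $\sigma_{R,c}^{-1}\psi\in\Gamma$. The first family makes each $\varphi_{f'}$ good. If $\psi$ is good and $\gamma$ is a stored generator, then $\gamma\psi$ is good at $(R,\gamma(c))$, because
$$\sigma_{R,\gamma(c)}^{-1}\gamma\psi=\bigl(\sigma_{R,\gamma(c)}^{-1}\gamma\sigma_{R,c}\bigr)\bigl(\sigma_{R,c}^{-1}\psi\bigr).$$
Every element of the finite group $\mathrm{Aut}(R)$ is a product of generators, so by (†) every $\psi$ is good. Taking $\psi=\sigma_{R,c}\pi$ for $\pi\in\mathrm{Aut}(f)$ shows that $\pi\in\Gamma$. Hence $\Gamma=\mathrm{Aut}(f)$. We reduce its generating set to at most $|Var(f)|^2$ elements.

Finally we output and store $f$, and create its slots empty. Their ranks exceed $s$, and by (c) no stored feature has rank above $s$. All three invariants are thus preserved. Each iteration takes polynomial time and outputs a new class. When no empty slot remains, the least-rank argument above shows that every class has been output. □

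In particular, for the first two languages the delay is polynomial whenever $k=O(\log(n+\|\tau\|))$, whatever the number and arities of the predicates. A smallest feature is always connected. By Corollary 1, under the Exponential Time Hypothesis, the factor $4^k$ therefore cannot be replaced by $2^{o(k)}$ in either language, even for the first output. For comparison, discarding duplicates by Babai's canonical forms for general graphs [1] gives only a quasipolynomial bound for each candidate.

## References

1. L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.
2. N. Creignou, F. Olive and J. Schmidt. Enumerating all solutions of a Boolean CSP by non-decreasing weight. *SAT*, 2011.
3. A. Cropper, D. M. Cerna and M. Järvisalo. Symmetry breaking for inductive logic programming. arXiv:2508.06263, 2025.
4. J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing* 36, 2006.
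5. M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.
6. R. Hassin, J. Monnot and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization* 14, 2007.
7. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
8. S. Khanna, M. Sudan, L. Trevisan and D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM Journal on Computing* 30, 2001.
9. O. Kuželka. *Efficient Construction of Relational Features for Machine Learning.* Master's thesis, Czech Technical University in Prague, 2009.
10. O. Kuželka and F. Železný. Block-wise construction of acyclic relational features with monotone irreducibility and relevancy properties. *ICML*, 2009.
11. B. D. McKay. Isomorph-free exhaustive generation. *Journal of Algorithms* 26, 1998.
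12. J. Ramon and S. Nijssen. Polynomial-delay enumeration of monotonic graph classes. *Journal of Machine Learning Research* 10:907–929, 2009.
13. R. C. Read and R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks* 5, 1975.
14. B. Schmalz. Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen. *Bayreuther Mathematische Schriften* 31, 1990.
15. C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, Pergamon, 1970.
16. F. Železný. *Tractable Construction of Relational Features.* Czech Technical University in Prague.
17. F. Železný. Efficient sampling in relational feature spaces. *15th Int. Conf. on Inductive Logic Programming*, Springer, 2005.
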